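# Annealing with Changing Neighbourhoods: An Exact Criterion for Convergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Gao proved that simulated annealing with time-dependent, non-reversible proposals has a convergent cooling schedule. His theorem needs a unique optimum, one fixed weakly reversible neighbourhood graph, and proposal probabilities bounded below on its edges. We allow the graph to change at every step and the proposal probabilities to vanish. The state space is finite, the temperature decreases to zero, and we assume a balance condition: each transition matrix is within a constant factor of some matrix that preserves the current Gibbs measure.

Under this condition, the algorithm converges in probability to the global minima from every start if and only if a Gibbs-weighted series diverges for every moving set of non-optimal states. We also determine the possible limiting costs, characterize weak ergodicity, and prove a finite-time bound. Gao's theorem and Hajek's criterion follow after grouping steps into blocks.

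For lazy proposals that are balanced on every sublevel set, we decide exactly when a convergent schedule exists. For a lazy search that cycles through weakly reversible neighbourhoods in phases of polynomially growing length, we find the critical constant of the logarithmic schedule. It can exceed Hajek's constant by any factor. An example shows that the balance condition cannot simply be dropped.

# Chapter 1. Introduction

An annealing algorithm has two parts: a rule that proposes a candidate, and a rule that accepts or rejects it. In the classical theory the first is fixed, and only the temperature in the second changes.

Practical searches change the proposal too. Gradient Oriented Polar Random Search (GO-POLARS) favours downhill directions and may vary its step size. The bias destroys reversibility. A change of step size alters the neighbourhood graph, so a move that is available now may be absent, or very unlikely, for a long time afterwards.

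## 1.1 Convergence without a fixed neighbourhood

Gao [1, Theorem 3.19] proved that GO-POLARS with cooling is strongly ergodic for some cooling schedule, under three assumptions:

- the optimum is unique;
- all proposals share one strongly connected, weakly reversible graph;
- every edge of this graph is proposed with probability at least $\varepsilon$ at all times.

For a fixed graph with such a lower bound, the convergent schedules are known from the work of Hajek [2] and Tsitsiklis [3]. We ask what replaces their criterion when there is neither a fixed graph nor a lower bound.

The answer involves sets that move with time. Let $c_i$ be the costs, $T_t\downarrow0$ the temperatures and $p_{ij}(t)$ the transition probabilities. Under the balance condition of Definition 3.1, the algorithm converges to the global minima from every start if and only if

$$
\sum_{t}\ \sum_{i\in U_t,\ j\notin U_{t+1}} \exp\Big\{-\frac{c_i-\min_{U_t}c}{T_t}\Big\}\,p_{ij}(t)=\infty \tag{1.1}
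$$

for every sequence $(U_t)$ of nonempty sets of non-optimal states. Testing constant sequences is not enough.

The balance condition holds, for instance, if the proposals hold still with probability bounded below and satisfy $a_{ij}(t)\le Ba_{ji}(t)$ for a constant $B$. Nothing else is then assumed about their dependence on $t$. The main difficulty is that the Gibbs measure need not be invariant for any of the transition matrices, so errors of a constant factor might accumulate over infinitely many steps. We construct a Lyapunov function that excludes this.

## 1.2 Contents of this paper

Chapter 2 reviews earlier work. Chapter 3 proves the main result, Theorem 3.11, applies it to the existence of cooling schedules, and recovers the theorem of [1]. Chapter 4 computes a new critical constant and gives a counterexample. Chapter 5 states the limitations.

# Chapter 2. Survey of Literature

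Two lines of work are relevant. One studies cooling for chains of fixed structure. The other studies general products of stochastic matrices.

## 2.1 Convergence of Simulated Annealing

Hajek [2] showed that annealing with a fixed weakly reversible proposal converges exactly when $\sum_t e^{-d^*/T_t}=\infty$, where $d^*$ is the greatest depth of a non-global local minimum. Tsitsiklis [3] characterized the convergent schedules for a much larger class, in which the transition probabilities are fixed powers of a small parameter up to bounded factors. Niemiro and Pokarowski [4] described the tail $\sigma$-field of such chains.

These are the closest exact results known to us. In all of them, the order of magnitude of each transition is a fixed function of the temperature. Theorem 3.11 has no such requirement, although it does not cover the unbalanced chains allowed in [3, 4].

Sufficient conditions are known for some changing proposals. Examples are the visiting schemes of Geman and Geman [5] and the shrinking kernels of Gerber and Bornn [6].

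## 2.2 Products of Stochastic Matrices

Moving sets, or jets, go back to Blackwell and are central to Sonin's decomposition–separation theorem [7]. There the flows are weighted by the law of the chain, which for annealing is the unknown.

Touri and Nedić [8] characterized ergodicity of doubly stochastic products by infinite flow across moving cuts. Bolouki and Malhamé [9] extended this to backward products having an absolute probability sequence bounded away from zero. Condition (1.1) is modelled on these criteria. In annealing, however, the weights tend to zero at several different rates. The merging estimates of Saloff-Coste and Zúñiga [10] and Moumeni [11] assume, respectively, stability of the laws and monotone invariant measures.

Our Lyapunov function combines two earlier ideas. One is the geometrically weighted sum of sorted coordinates that Hendrickx and Tsitsiklis [12] use for cut-balanced systems. The other is the concave curve of Lovász and Simonovits [13]. The summability estimate in Proposition 3.9 is a weighted relative of the weight lemma of Braverman, Rao, Raz and Yehudayoff [14].

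# Chapter 3. Changing Neighbourhoods and Convergence Properties

We first fix the model and the balance conditions. We then build the Lyapunov function and use it to prove the criterion.

## 3.1 Set-up

The algorithm has the following ingredients.

1. A finite set $S$ of $n$ states.
2. A non-constant cost $c$, normalized so that $\min c=0$. We put $S^*=\{c=0\}$, $\Delta=\min_{i\notin S^*}c_i$, and $c(U)=\min_{i\in U}c_i$.
3. A *cooling schedule*, meaning a non-increasing sequence $T_t>0$, $t\ge0$, with limit $0$. We write $\beta_t=1/T_t$.
4. Stochastic proposal matrices $A(t)=(a_{ij}(t))$.

The chain $(X_t)$ has transition matrices $P(t)$ given by

$$
p_{ij}(t)=a_{ij}(t)e^{-\beta_t(c_j-c_i)^+}\quad(j\ne i),\qquad p_{ii}(t)=1-\sum_{j\ne i}p_{ij}(t). \tag{3.1}
$$

Let $\mathbb P_{s,i}$ be its law from the *start* $X_s=i$. The chain **succeeds** if $\mathbb P_{s,i}(X_u\in S^*)\to1$ as $u\to\infty$, for every start.

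The chain is *weakly ergodic* if, for all $s,i,j$, the total variation distance between the laws of $X_u$ under $\mathbb P_{s,i}$ and $\mathbb P_{s,j}$ tends to $0$. It is *strongly ergodic* if all these laws converge to a common limit.

For a matrix $b$ and a weight vector $w$, we write $b(U,V)=\sum_{i\in U,j\in V}b_{ij}$, $w(U)=\sum_{i\in U}w_i$ and $w(f)=\sum_iw_if_i$.

For a directed graph $G$ on $S$, let $G(h)$ be the subgraph induced on $\{c\le h\}$. The two conditions of [1] are as follows.

- **(WR)** For every $h$, each connected component of $G(h)$ is strongly connected.
- **(EC)** There is $\varepsilon>0$ such that, for all $t$ and $i\ne j$, $a_{ij}(t)\ge\varepsilon$ if $(i,j)$ is an edge of $G$, and $a_{ij}(t)=0$ otherwise.

Suppose every state has a path in $G$ to $S^*$. Hajek's constant $d^*(G)$ is the least $d\ge0$ such that each $i\notin S^*$ has a path in $G(c_i+d)$ to a state of lower cost.

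## 3.2 Balance Conditions and Traps

**Definition 3.1.** Stochastic matrices $P(t)$ satisfy the *Gibbs balance condition* **(GB)** if there are $K\ge1$, $g\in[1,K]^S$ and stochastic matrices $R(t)=(r_{ij}(t))$ such that, for every $t$:

- the measure $(g_ie^{-\beta_tc_i})_{i\in S}$ is invariant for $R(t)$;
- $K^{-1}r_{ij}(t)\le p_{ij}(t)\le Kr_{ij}(t)$ for all $i,j$, including $i=j$.

The matrices may be reducible, periodic and non-reversible.

For example, suppose each $A(t)$ is entrywise within a factor $K$ of a symmetric stochastic matrix. Applying (3.1) to that matrix gives a suitable $R(t)$, because every entry of $P(t)$ is a nonnegative linear combination of entries of $A(t)$. A second example is the following quantitative form of weak reversibility.

**Definition 3.2.** The proposals satisfy the *lazy balance condition* **(LB)** if there is $B\ge1$ such that, for every $t$:

- $a_{ii}(t)\ge1/B$ for all $i$;
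- $A(t)(U,V)\le B\,A(t)(V,U)$ whenever $U,V$ partition a sublevel set $\{c\le h\}$.

The second requirement holds if $a_{ij}(t)\le Ba_{ji}(t)$ for all $i,j$. It also permits one-way edges.

**Proposition 3.3.** *Under (LB), the chain (3.1) satisfies (GB) with $K=B$ and $g\equiv1$, for every cooling schedule.*

*Proof.* Fix $t$ and drop it from the notation. For $i\ne j$ put

$$
b_{ij}=e^{-\beta c_i}p_{ij}=a_{ij}e^{-\beta\max(c_i,c_j)}=\int_0^\infty a_{ij}\mathbf 1\{c_i,c_j\le h\}\,\beta e^{-\beta h}\,dh .
$$

Integrating (LB) gives $b(U,U^c)\le B\,b(U^c,U)$ for every $U$.

Hoffman's circulation theorem [15] states that, for bounds $0\le\ell\le b$ on the arcs, a circulation $\chi$ with $\ell\le\chi\le b$ exists if and only if $\ell(U,U^c)\le b(U^c,U)$ for all $U$. Here a circulation has equal inflow and outflow at each vertex.

Apply this with $\ell=b/B$. Set $r_{ij}=e^{\beta c_i}\chi_{ij}$ for $i\ne j$, and let $r_{ii}$ complete the row sum to $1$. Then $R$ preserves $e^{-\beta c}$. Off the diagonal $p_{ij}/B\le r_{ij}\le p_{ij}$, and on it $1/B\le p_{ii}\le r_{ii}\le1$. ∎

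From here to the end of Section 3.4, $(P(t))$ is any sequence satisfying (GB). It need not have the form (3.1).

**Definition 3.4.** For nonempty $U,V\subseteq S$, the *leak* at time $t$ is

$$
\lambda_t(U,V)=\sum_{i\in U,\ j\notin V}e^{-\beta_t(c_i-c(U))}p_{ij}(t)\le n .
$$

A **trap** is a sequence of nonempty sets $U_t$, defined for all large $t$, with $\sum_t\lambda_t(U_t,U_{t+1})<\infty$. For $s\le u$ we also put

$$
F(s,u)=\min\Big\{\sum_{t=s}^{u-1}\lambda_t(U_t,U_{t+1}):\ \emptyset\ne U_t\subseteq S\setminus S^*\text{ for }s\le t\le u\Big\}.
$$

**Proposition 3.5.** *For every trap, $c(U_t)$ is eventually constant.*

We call this constant the *level* of the trap.

*Proof.* By (GB), $p_{ij}(t)\le K^2e^{-\beta_t(c_j-c_i)}$, so uphill moves have probability $o(1)$. If $c(U_{t+1})>c(U_t)$, a lowest state of $U_t$ can enter $U_{t+1}$ only by moving uphill, and the leak is at least $1-o(1)$. This can happen only finitely often. So $c(U_t)$ is eventually non-increasing, and it takes finitely many values. ∎

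## 3.3 A Lyapunov Function and Its Properties

Put $\Lambda=4K^2$ and $\kappa=\Lambda^{-2^n}$. Given $H\subseteq S$ and positive weights $w$ on $H$, define

$$
N_w(y)=\#\{V\subseteq H:\ V\neq\emptyset,\ w(V)\le y\},\qquad \Psi_w(z)=\int_0^z\Lambda^{-N_w(y)}\,dy .
$$

The function $\Psi_w$ is concave and piecewise linear, with slopes in $[\kappa,1]$. Its slope drops by a factor of at least $\Lambda$ at the weight of every nonempty subset of $H$. These corners will absorb the factor $K$ in (GB).

For $f\ge0$ let

$$
\Phi_w(f)=\int_0^\infty\Psi_w\big(w\{i\in H:f_i>\theta\}\big)\,d\theta .
$$

Only the restriction of $f$ to $H$ enters $\Phi_w(f)$ and $w(f)$.

**Proposition 3.6.**

*(a) $\kappa\,w(f)\le\Phi_w(f)\le w(f)$.*

*(b) $\Phi_w$ is monotone, positively homogeneous and subadditive.*

*(c) If $0<w'\le w$ and $0\le f\le1$, then $\Phi_w(f)\le\Phi_{w'}(f)+2^n\big(w(H)-w'(H)\big)$.*

*Proof.* Part (a) follows from $\kappa z\le\Psi_w(z)\le z$.

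On $[0,w(H)]$, the function $\Psi_w$ is a nonnegative combination of functions $z\mapsto\min(z,y)$. Filling the capacity $y$ in decreasing order of $f$ shows that

$$
\int_0^\infty\min\big(w\{f>\theta\},y\big)\,d\theta=\max\{w(\xi f):\ \xi\in[0,1]^H,\ w(\xi)\le y\}.
$$

The right side is a maximum of linear forms in $f$ with nonnegative coefficients. This gives (b).

For (c), let $\delta=w(H)-w'(H)$. The functions $N_w$ and $N_{w'}$ agree outside the intervals $[w'(V),w(V))$, whose total length is at most $(2^n-1)\delta$. Also $w(U)-w'(U)\le\delta$ for every $U\subseteq H$. Hence $\Psi_w(w(U))\le\Psi_{w'}(w'(U))+2^n\delta$. Integrate over $\theta\in[0,1]$. ∎

**Proposition 3.7.** *Let $P,R$ be stochastic matrices on $S$ with $K^{-1}R\le P\le KR$ entrywise. Suppose $\sum_{i\in H}w_ir_{ij}\le w_j$ for all $j\in H$. If $f:S\to[0,1]$ vanishes off $H$, then*

$$
\Phi_w(Pf)+\frac\kappa2\sum_{i\in H,\ j\in S}w_ip_{ij}\,|f_j-(Pf)_i|\ \le\ \Phi_w(f). \tag{3.2}
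$$

*Proof.* First take $f=\mathbf 1_V$ with $\emptyset\ne V\subseteq H$. Put $x=P\mathbf 1_V$ and $y=R\mathbf 1_V$. The hypotheses give

$$
y_i\ge x_i/K,\qquad y_i\ge1-K(1-x_i),\qquad w(y)\le w(V).
$$

Let $\varphi(z)=\max\{z/(2K),\,1-2K(1-z)\}$ on $[0,1]$. Then $\varphi(0)=0$, $\varphi(1)=1$, the slopes of $\varphi$ lie in $[1/(2K),2K]$, and

$$
y_i-\varphi(x_i)\ge\min\Big\{\frac{x_i}{2K},\,K(1-x_i)\Big\}\ge\frac{x_i(1-x_i)}{2K}.
$$

Let $\sigma\ge\kappa$ be the right slope of $\Psi_w$ at $w(V)$. The left slope there is at least $\Lambda\sigma$. By concavity,

$$
\Psi_w(z)-\Psi_w(w(V))\le b\,(z-w(V))\qquad\text{for all }z\ge0\text{ and all }b\in[\sigma,\Lambda\sigma].
$$

For almost every $\theta\in[0,1]$, use this with $z=w\{x>\theta\}$ and $b=2K\sigma\varphi'(\theta)$. Integrating gives

$$
\begin{aligned}
\Phi_w(x)-\Psi_w(w(V))&\le2K\sigma\int_0^1\varphi'(\theta)\big[w\{x>\theta\}-w(V)\big]\,d\theta\\
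&=2K\sigma\Big[\sum_{i\in H}w_i\varphi(x_i)-w(V)\Big]\\
&\le2K\sigma\sum_{i\in H}w_i\big(\varphi(x_i)-y_i\big)\ \le\ -\kappa\sum_{i\in H}w_ix_i(1-x_i).
\end{aligned}
$$

The resulting inequality is trivial for $V=\emptyset$.

A general $f$ equals $\int_0^1\mathbf 1_{\{f>\theta\}}d\theta$, which is a finite nonnegative combination of indicators. Put $x^\theta=P\mathbf 1_{\{f>\theta\}}$. By Proposition 3.6(b),

$$
\Phi_w(Pf)\le\int_0^1\Phi_w(x^\theta)\,d\theta\le\Phi_w(f)-\kappa\sum_{i\in H}w_i\int_0^1x_i^\theta(1-x_i^\theta)\,d\theta .
$$

Finally,

$$
\int_0^1x_i^\theta(1-x_i^\theta)\,d\theta=\frac12\sum_{j,k}p_{ij}p_{ik}|f_j-f_k|\ge\frac12\sum_jp_{ij}|f_j-(Pf)_i| . \qquad ∎
$$

## 3.4 Convergence Results under Gibbs Balance

The argument has two directions. Sets with a small leak confine the chain. Conversely, if the chain is slow to descend, the level sets of its survival probability have a small leak.

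For a value $m$ of the cost, define

$$
H_m=\{c\ge m\},\qquad w_t(i)=g_ie^{-\beta_t(c_i-m)}\ \ (i\in H_m),\qquad \eta_m(t)=\sum_{i:\,c_i>m}w_t(i).
$$

Write $\Phi_t=\Phi_{w_t}$ and $Q_t(U,V)=\sum_{i\in U,j\in V}w_t(i)p_{ij}(t)$. The dependence of $w_t,\Phi_t,Q_t$ on $m$ is left implicit.

The weights $w_t$ are non-increasing in $t$. They satisfy $w_t(H_m)\le nK$, and $w_t(i)\ge1$ when $c_i=m$. Also $\eta_m(t)$ decreases to $\eta_m(\infty)=0$.

By (GB), Proposition 3.7 applies to $P(t)$, $R(t)$ and $w_t$. By Proposition 3.6(c),

$$
\Phi_t(f)\le\Phi_{t+1}(f)+2^n\big(\eta_m(t)-\eta_m(t+1)\big)\qquad(0\le f\le1). \tag{3.3}
$$

### 3.4.1 Confinement by sets of small leak

**Proposition 3.8.** *Let $c_i=m$ and $s\le u$.*

*(a) If $U_s,\dots,U_u\subseteq H_m$ and $i\in U_s$, then*

$$
\kappa\,\mathbb P_{s,i}\big(X_t\notin U_t\text{ for some }t\in[s,u]\big)\le\sum_{t=s}^{u-1}Q_t(U_t,U_{t+1}^c)+2^n\eta_m(s).
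$$

*(b) $\kappa\,\mathbb P_{s,i}\big(X_t\in H_m\text{ for all }t\in[s,u],\ c_{X_u}>m\big)\le2^n\eta_m(s)$.*

*Proof.* (a) For $j\in U_t$, let $f_t(j)$ be the probability of leaving the sets by time $u$, from the start $(t,j)$. Put $f_t=0$ off $U_t$. Then $f_u=0$ and

$$
f_t\le P(t)f_{t+1}+\mathbf 1_{U_t}\,P(t)\mathbf 1_{U_{t+1}^c}.
$$

Proposition 3.6 and (3.2) give $\Phi_t(f_t)\le\Phi_t(f_{t+1})+Q_t(U_t,U_{t+1}^c)$. Apply (3.3), sum over $t$, and use $\Phi_s(f_s)\ge\kappa f_s(i)$.

(b) Take $f_u=\mathbf 1_{\{c>m\}}$ and $f_t=\mathbf 1_{H_m}P(t)f_{t+1}$. The same summation gives

$$
\kappa f_s(i)\le\Phi_u(f_u)+2^n(\eta_m(s)-\eta_m(u)),
$$

and $\Phi_u(f_u)\le\eta_m(u)$. ∎

### 3.4.2 Construction of sets of small leak

In the next two propositions $u=\infty$ is allowed, and $t$ ranges over the integers in $[s,u]$.

**Proposition 3.9.** *Let $f_t:S\to[0,1]$ vanish off $H_m$, with $f_t=P(t)f_{t+1}$ on $H_m$ for $s\le t<u$. Then*

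$$
\int_0^1\sum_{s\le t<u}Q_t\big(\{f_t>\theta\},\{f_{t+1}\le\theta\}\big)\,d\theta\le C_0:=2^{n+2}nK/\kappa, \tag{3.4}
$$

$$
w_t(f_t)\ge\kappa\,w_s(f_s)-2^n\big(\eta_m(s)-\eta_m(t)\big). \tag{3.5}
$$

*Proof.* The integral of the $t$-th term in (3.4) is

$$
D_t=\sum_{i\in H_m,\ j\in S}w_t(i)p_{ij}(t)\big(f_t(i)-f_{t+1}(j)\big)^+ .
$$

By (3.2) and (3.3),

$$
\Phi_t(f_t)+\tfrac\kappa2D_t\le\Phi_{t+1}(f_{t+1})+2^n\big(\eta_m(t)-\eta_m(t+1)\big).
$$

Summing bounds every partial sum of $\frac\kappa2D_t$ by $(1+2^n)nK$, which gives (3.4). Summing without the terms $D_t$ and using Proposition 3.6(a) gives (3.5). ∎

**Proposition 3.10.** *There is $C_1=C_1(n,K)$ with the following property. Suppose that $c_i=m$, that $\eta_m(s)-\eta_m(u)\le2^{-n-2}\kappa$, and that*

$$
\mathbb P_{s,i}\big(X_t\in H_m\text{ for all }t\in[s,u]\big)\ge\tfrac12 .
$$

*Then there are sets $U_t\subseteq H_m$ with $w_t(U_t)\ge\kappa/8$ and $\sum_{s\le t<u}\lambda_t(U_t,U_{t+1})\le C_1$.*

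*Proof.* Let $f_t(j)$ be the probability of staying in $H_m$ throughout $[t,u]$, from the start $(t,j)$. By (3.5), $w_t(f_t)\ge\kappa/4$.

Put $\theta_0=\kappa/(8nK)$. By (3.4), there is $\theta\in(0,\theta_0)$ such that the sets $U_t=\{f_t>\theta\}$ satisfy $\sum_tQ_t(U_t,U_{t+1}^c)\le C_0/\theta_0$. Since $w_t(f_t)\le w_t(U_t)+\theta nK$, we have $w_t(U_t)\ge\kappa/8$.

On the other hand, $w_t(U_t)\le nKe^{-\beta_t(c(U_t)-m)}$. Therefore

$$
\lambda_t(U_t,U_{t+1})\le e^{\beta_t(c(U_t)-m)}Q_t(U_t,U_{t+1}^c)\le Q_t(U_t,U_{t+1}^c)/\theta_0 .
$$

Take $C_1=C_0/\theta_0^2$. ∎

### 3.4.3 The convergence criterion

**Theorem 3.11.** *Let $(T_t)$ be a cooling schedule, and let $(P(t))$ satisfy (GB).*

*(a) From every start, $c_{X_u}$ converges in probability to $Z=\liminf_tc_{X_t}$. The event $Z=m$ has positive probability from some start if and only if there is a trap of level $m$.*

*(b) The chain succeeds if and only if there is no trap of positive level. This is condition (1.1), and it is equivalent to $F(0,u)\to\infty$.*

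*(c) The chain is weakly ergodic if and only if every trap satisfies $U_t\supseteq S^*$ for all large $t$.*

*(d) If the optimum is unique, then (1.1), weak ergodicity and strong ergodicity are equivalent. When they hold, the limit is the point mass at the optimum.*

*(e) There is a constant $C$, depending only on $n$ and $K$, such that for all $i$ and $s\le u$,*

$$
\mathbb P_{s,i}(X_u\notin S^*)\le Ce^{-F(s,u)/C}+Ce^{-\Delta/T_s}.
$$

*Proof.* **(a)** Fix a start and a cost value $m$. The events

$$
E_s=\{Z=m,\ X_t\in H_m\text{ for all }t\ge s\}
$$

increase to $\{Z=m\}$. Let $\tau$ be the first time $t\ge s$ with $c_{X_t}=m$. It is finite on $E_s$. Proposition 3.8(b), applied at $\tau$, gives

$$
\mathbb P(E_s,\ c_{X_u}\ne m)\le\mathbb P(E_s,\ \tau>u)+2^n\eta_m(s)/\kappa .
$$

Let $u\to\infty$, then $s\to\infty$, and sum over $m$. This proves convergence in probability.

Suppose $\mathbb P(Z=m)>0$, and choose $s$ with $\mathbb P(E_s)>0$. By Lévy's zero–one law, almost surely on $E_s$,

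$$
\mathbb P_{t,X_t}(\text{the chain never leaves }H_m)\to1 .
$$

On $E_s$ we also have $c_{X_t}=m$ infinitely often. So the hypotheses of Proposition 3.10 hold with $u=\infty$ for some late start. The resulting sets form a trap in $H_m$. Its level is $m$, because $w_t(U_t)\ge\kappa/8>\eta_m(t)$ for large $t$.

Conversely, let $(U_t)$ be a trap of level $m$. For large $t$ we have $Q_t(U_t,U^c_{t+1})\le K\lambda_t(U_t,U_{t+1})$. By Proposition 3.8(a), for all large $s$ and every $i\in U_s$ of cost $m$,

$$
\mathbb P_{s,i}(X_t\in U_t\text{ for all }t\ge s)\ge\tfrac34 . \tag{3.6}
$$

For large $s$, Proposition 3.8(b) then gives $\mathbb P_{s,i}(c_{X_u}=m)\ge\frac12$ for all $u\ge s$. Hence $\mathbb P_{s,i}(Z=m)\ge\frac12$.

**(b)** By (a), success means that $Z=0$ almost surely from every start, and so that no trap has positive level.

A trap of positive level can be altered and extended at finitely many times so that it avoids $S^*$ for all $t\ge0$. It then violates (1.1) and bounds $F(0,u)$. Conversely, suppose the non-decreasing sequence $F(0,u)$ is bounded. A diagonal argument applied to the minimizing sequences produces a trap that avoids $S^*$.

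**(c)** In this part, $w_t$ and $Q_t$ refer to $m=0$. Let $(U_t)$ be a trap, so that $\sum_tQ_t(U_t,U_{t+1}^c)<\infty$. Define $\widetilde Q_t$ like $Q_t$, with $R(t)$ in place of $P(t)$. Invariance gives

$$
\widetilde Q_t(U_t^c,U_{t+1})-\widetilde Q_t(U_t,U_{t+1}^c)=w_t(U_{t+1})-w_t(U_t).
$$

The right side is at most $w_{t+1}(U_{t+1})-w_t(U_t)+\eta_0(t)-\eta_0(t+1)$, so its partial sums are at most $2nK$. Since $Q_t$ and $\widetilde Q_t$ agree within a factor $K$, we obtain $\sum_tQ_t(U_t^c,U_{t+1})<\infty$.

Suppose that $S^*\not\subseteq U_s$ for arbitrarily large $s$. Take such an $s$ large enough, and $j\in S^*\setminus U_s$. By Proposition 3.8(a), the chain from $(s,j)$ stays in the sets $U_t^c$ forever with probability at least $\frac34$. Together with (3.6), this excludes weak ergodicity.

For the converse, suppose every trap eventually contains $S^*$. By (b), the chain succeeds. If it is not weakly ergodic, there are $s,i,j$, a number $\delta>0$, times $u_k\to\infty$ and sets $V_k$ with

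$$
\mathbb P_{s,i}(X_{u_k}\in V_k)\ge\mathbb P_{s,j}(X_{u_k}\in V_k)+\delta .
$$

Along a subsequence, $f_t(x)=\lim_k\mathbb P_{t,x}(X_{u_k}\in V_k)$ exists for all $t\ge s$ and all $x$. Then $f_t=P(t)f_{t+1}$ and $f_s(i)>f_s(j)$. By (3.4), there is $\theta\in(f_s(j),f_s(i))$ such that the sets $U_t=\{f_t>\theta\}$ satisfy $\sum_tQ_t(U_t,U_{t+1}^c)<\infty$.

Since $f_s(x)=\mathbb E_{s,x}f_t(X_t)$, success implies

$$
\max_{S^*}f_t\ge f_s(i)-o(1),\qquad \min_{S^*}f_t\le f_s(j)+o(1).
$$

So for large $t$ the set $U_t$ meets $S^*$ but does not contain it. For these $t$ we have $\lambda_t(U_t,U_{t+1})\le Q_t(U_t,U_{t+1}^c)$. Thus $(U_t)$ is a trap, a contradiction.

**(d)** When $|S^*|=1$, the conditions in (b) and (c) coincide. Success is then strong ergodicity with the stated limit, and strong ergodicity always implies weak ergodicity.

**(e)** The quantity $F$ increases with its time interval. Concatenating minimizers gives

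$$
F(s,u)\le F(s,t)+n+F(t+1,u)\qquad(s\le t<u).
$$

Put $s_0=s$, and let $s_{k+1}$ be the first $t$ with $F(s_k,t)>C_1$, or $\infty$ if there is none. Let $L$ be the largest $k$ with $s_k\le u$. Then

$$
F(s,u)\le(L+1)(C_1+n). \tag{3.7}
$$

Call the intervals $[s_{ln},s_{(l+1)n}]$, $0\le l<\lfloor L/n\rfloor$, *stages*. A stage is *calm* if no $\eta_m$ decreases across it by more than $2^{-n-2}\kappa$. Since $\eta_m\le nK$, all but at most $C_2=2^{n+2}n^2K/\kappa$ stages are calm.

Consider a calm stage, and suppose the chain has cost $m>0$ at a time $t$ with $s_{ln}\le t\le s_k$, where $k<(l+1)n$. Then $F(t,s_{k+1})>C_1$. By Proposition 3.10, the chain reaches a cost below $m$ by time $s_{k+1}$ with probability at least $\frac12$.

At most $n-1$ such descents are needed to reach $S^*$. By the strong Markov property, the chain visits $S^*$ during a calm stage with probability at least $2^{-n}$, whatever its state at the beginning. By (3.7), the probability of no visit during $[s,u]$ is at most

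$$
(1-2^{-n})^{\lfloor L/n\rfloor-C_2}\le Ce^{-F(s,u)/C}.
$$

Finally, apply Proposition 3.8(b) with $m=0$ at the first visit. The probability of visiting $S^*$ and yet being outside it at time $u$ is at most $2^n\eta_0(s)/\kappa\le Ce^{-\Delta/T_s}$. ∎

Bounded factors in the transition probabilities do not change the traps. In particular, a gradient bias that changes each entry of a sequence of symmetric proposals by a bounded factor does not affect success, even with no Hastings correction.

Part (e) also holds for biases that depend on the past. Suppose that, given the whole history, the transition probabilities are within a factor $K$ of deterministic matrices $R(t)$ as in (GB). Following Derman and Strauch [16], form the matrices $\mathbb P(X_{t+1}=j\mid X_t=i)$, using the row of $R(t)$ when $\mathbb P(X_t=i)=0$. They satisfy (GB) and generate the same one-time laws. So (e) holds with $F$ computed from $R(t)$.

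## 3.5 Existence of a Cooling Schedule

We return to the chain (3.1) and assume (LB). Let $(U_t)$ be a trap of level $m$, and let $t$ be large. A move from $x\in U_t$ to a different state $y\notin U_{t+1}$ contributes

$$
a_{xy}(t)\,e^{-\beta_t(\max(c_x,c_y)-m)} \tag{3.8}
$$

to the leak.

**Proposition 3.12.** *Assume (LB), and let $(U_t)$ be a trap of level $m$.*

*(a) Some state of cost $m$ lies in $U_t$ for all large $t$.*

*(b) Let $s$ be large, $u>s$ and $d\ge0$. Suppose $x\in U_s$, $y\notin U_u$ and $c_x,c_y\le m+d$. Then either the total leak over $[s,u)$ is at least $B^{-1}e^{-\beta_ud}$, or $x\in U_t$ and $y\notin U_t$ for all $t\in[s,u]$.*

*Proof.* Say that $z$ is removed at time $t$ if $z\in U_t\setminus U_{t+1}$. The diagonal term then makes the leak at least $B^{-1}e^{-\beta_t(c_z-m)}$. So states of cost $m$ are removed only finitely often, which gives (a). If the second alternative in (b) fails, then $x$ or $y$ is removed at some time in $[s,u)$. ∎

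**Theorem 3.13.** *Assume (LB).*

*(a) Let $G$ be a directed graph in which every state has a path to $S^*$. Suppose there are $\varepsilon>0$ and times $t_0<t_1<\cdots$ such that*

$$
\sum_{t_k\le t<t_{k+1}}a_{ij}(t)\ge\varepsilon\qquad\text{for every edge }(i,j)\text{ of }G\text{ and every }k .
$$

*If $\sum_ke^{-d^*(G)/T_{t_k}}=\infty$, the chain succeeds.*

*(b) A successful cooling schedule exists if and only if every state has a path to $S^*$ in the graph*

$$
G_\infty=\Big\{(i,j):\ i\ne j,\ \sum_ta_{ij}(t)=\infty\Big\}.
$$

*If the optimum is unique, this is also the exact condition for some schedule to make the chain strongly ergodic.*

*Proof.* (a) Write $d=d^*(G)$. Suppose there is a trap of level $m>0$, and take $x_0$ as in Proposition 3.12(a). Choose a simple path $x_0,\dots,x_r$ in $G(m+d)$ with $c_{x_r}<m$.

For large $k$ we have $x_0\in U_{t_k}$ and $x_r\notin U_{t_{k+r}}$. So for some $l<r$,

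$$
x_l\in U_{t_{k+l}},\qquad x_{l+1}\notin U_{t_{k+l+1}} .
$$

Apply Proposition 3.12(b), and use (3.8) in its second alternative. In both cases the leak over $[t_k,t_{k+n})$ is at least $\min(B^{-1},\varepsilon)\,e^{-d/T_{t_{k+n}}}$. Summing over $k$ counts each step at most $n$ times, so the total leak is infinite. This contradiction and Theorem 3.11(b) prove (a).

(b) Suppose the paths exist. Choose $0=t_0<t_1<\cdots$ as in (a), with $G=G_\infty$ and $\varepsilon=1$. Put $T_t=1/\sqrt{\log(k+2)}$ for $t_k\le t<t_{k+1}$. Then the series in (a) diverges.

Suppose instead that some state has no path to $S^*$ in $G_\infty$. The set of states it can reach in $G_\infty$ is a constant trap of positive level, for every schedule. The last assertion follows from Theorem 3.11(d). ∎

The schedule constructed in (b) is determined by the proposal matrices alone.

## 3.6 The Case of a Fixed Neighbourhood

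The proposals in [1] need not be lazy. We now check that Theorem 3.11 covers them after steps are grouped into blocks. The criterion below is that of Hajek and Tsitsiklis [2, 3]. We derive it only to show that no case of [1, Theorem 3.19] is lost.

**Corollary 3.14.** *Assume (EC) and (WR) for a strongly connected graph $G$. The chain succeeds if and only if $\sum_te^{-d^*(G)/T_t}=\infty$.*

*Proof.* **Reduction to blocks.** Replace $T_t$ by $T_{kn}$ on each block $kn\le t<(k+1)n$. Acceptance probabilities are monotone in $t$, so the transition matrices change by a summable amount. Coupling from late starts shows that success is unaffected. Divergence of the series is unaffected too. Since uphill probabilities tend to zero, it is enough to test success at the times $kn$.

Let $\widehat P$ be the transition matrix of one block, with inverse temperature $\beta$. Put $\mu(x,y)=e^{-\beta c_x}\widehat P(x,y)$. The constants implicit in $\lesssim$ and $\gtrsim$ below do not depend on the block.

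**Links.** Call a state *sticky* if it has an outgoing uphill edge. Its holding probability is bounded below, uniformly in time. Every component of $G(h)$ contains a sticky state. Indeed, if the cost varies on the component, strong connectivity gives an uphill edge inside it. Otherwise the component is a proper subset of $S$, and an edge leaving it must go above height $h$.

Call $(x,y)$ an *$h$-link* if $x$ or $y$ is sticky and some path from $x$ to $y$ in $G(h)$ has no sticky interior vertex. The path may be taken of length at most $n$, and only its first step can be uphill. Padding it with holding steps at a sticky end gives

$$
\mu(x,y)\gtrsim e^{-\beta h}. \tag{3.9}
$$

Let $x,y$ lie in one component of $G(h)$, possibly with $x=y$. Take a walk of length at most $2n$ from $x$ to $y$ in that component, through a sticky state. Cutting it at its sticky states gives a chain of at most $2n$ $h$-links, all of whose intermediate vertices are sticky.

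**The block matrices satisfy (GB).** Suppose $\mu(x,y)>0$, and let $h$ be the least height at which $G(h)$ contains a path from $x$ to $y$. Every trajectory from $x$ to $y$ climbs at least $h-c_x$, so $\mu(x,y)\lesssim e^{-\beta h}$. Close the arc $(x,y)$ with a chain of $h$-links from $y$ to $x$, and give this closed walk weight $\mu(x,y)$.

Summing over all such pairs gives a circulation $\chi$. By (3.9), $\mu\le\chi\lesssim\mu$. In particular, the row sum of $\chi$ at $x$ is at most $\Gamma e^{-\beta c_x}$, for a constant $\Gamma\ge1$.

For each non-sticky $x$, add a multiple of a closed chain of $c_x$-links from $x$ to $x$, so that the row sum at $x$ becomes exactly $\Gamma e^{-\beta c_x}$. No other non-sticky row changes. By (3.9), we still have $\chi\lesssim\mu$.

The row sum at each sticky $x$ is now at most $\Gamma'e^{-\beta c_x}$, for a constant $\Gamma'\ge1$. Add a loop at $x$ to reach this value. This preserves $\chi\lesssim\mu$, since $\mu(x,x)\gtrsim e^{-\beta c_x}$. Normalizing the rows of $\chi$ gives the matrix $R$ required by (GB), with $g_x=\Gamma'$ at sticky states and $g_x=\Gamma$ elsewhere.

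**Traps of the block chain.** Write $d=d^*(G)$. Suppose the series converges, so that $d>0$. Take a state $i\notin S^*$ that needs the full height $c_i+d$ to reach a lower cost. The states reachable from $i$ strictly below that height form a set of minimum cost $c_i$, with leak $\lesssim e^{-\beta d}$ per block. This is a constant trap of positive level.

Suppose the series diverges and $(U_k)$ is a trap of level $m>0$. For large $k$, a lowest state of $U_k$ is joined to a state of cost below $m$ by at most $2n$ $(m+d)$-links. Follow one link per block. Some link leaves the trap, so by (3.9) the leak over these $2n$ blocks is $\gtrsim e^{-d/T_{(k+2n)n}}$. Summing over $k$ gives a contradiction. Theorem 3.11(b) completes the proof. ∎

# Chapter 4. Examples

We give two applications. The first shows that changing neighbourhoods can alter the critical cooling rate. The second shows what can happen without balance.

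## 4.1 Cycling through Several Neighbourhoods

Let $G_0,\dots,G_{J-1}$ be graphs satisfying (WR), for instance undirected graphs, with strongly connected union. Fix $\alpha>1$ and $\varepsilon>0$, and put $t_k=\lfloor k^\alpha\rfloor$.

During *phase* $k$, the interval $[t_k,t_{k+1})$, suppose that $a_{ij}(t)\ge\varepsilon$ on the diagonal and on the edges of $G_{k\bmod J}$, and that $a_{ij}(t)=0$ elsewhere. Then (LB) holds with $B=n/\varepsilon$. Indeed, by (WR), a cut of a sublevel set that is crossed in one direction is also crossed in the other.

A *route* from $i\notin S^*$ is a concatenation of paths, called *legs*, that leads from $i$ to a state of lower cost. Each leg must lie in a single graph $G_a$. Let $h$ be the largest cost on the route, and $b$ the largest cost at an endpoint of a leg. Define

$$
\gamma^*=\max_{i\notin S^*}\ \min_{\text{routes from }i}\ \max\{\,h-c_i,\ \alpha(b-c_i)\,\}.
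$$

Thus a height at which the search must wait for a new neighbourhood counts $\alpha$ times.

**Theorem 4.1.** *In this setting, the schedule $T_t=\gamma/\log(t+2)$, with $\gamma>0$, succeeds if and only if $\gamma\ge\gamma^*$.*

*Proof.* Let $\gamma\ge\gamma^*$, and suppose there is a trap of level $m>0$. Take $i$ as in Proposition 3.12(a). Choose a route from $i$ with $h\le m+\gamma$ and $b\le m+\gamma/\alpha$. We may assume that its $L$ legs are simple paths.

For large $k$, assign the legs in order to distinct suitable phases among $k,\dots,k+JL-1$. In the other phases, wait at the current endpoint. The route starts inside the trap and ends outside it. So in one of these phases, say phase $l$, it goes from some $x\in U_{t_l}$ to some $y\notin U_{t_{l+1}}$. Here either $x=y$, or $x$ and $y$ are the ends of a leg available in phase $l$.

Apply Proposition 3.12(b) with $d=\gamma/\alpha$. In the first alternative, the leak in phase $l$ is at least $B^{-1}(t_{l+1}+2)^{-1/\alpha}$, which has order $1/k$.

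In the second alternative, $x\ne y$. Traverse the leg, one edge per step, starting at each of the first $t_{l+1}-t_l-n$ times of the phase. Each traversal leaves the trap. Different traversals give different terms of the leak, because the leg is simple. By (3.8), the leak in the phase is at least

$$
\varepsilon\,\frac{t_{l+1}-t_l-n}{t_{l+1}+2},
$$

which again has order $1/k$. Each phase is counted for at most $JL$ values of $k$. So the total leak is infinite, a contradiction.

Now let $\gamma<\gamma^*$. Let $i$ attain the maximum defining $\gamma^*$, and put $m=c_i$. Let $D$ consist of $i$ and the states reachable from it by concatenating legs whose costs are at most $m+\gamma$ and whose endpoints cost at most $m+\gamma/\alpha$. No state of $D$ costs less than $m$.

Let $W_a$ be the set reachable from $D$ in $G_a(m+\gamma)$. Then

$$
W_a\cap\{c\le m+\gamma/\alpha\}=D,
$$

so $c(W_a)=m$. Put $U_t=W_{k\bmod J}$ during phase $k$.

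An edge of $G_a$ that leaves $W_a$ ends at a cost above $m+\gamma$. Such moves contribute $O(t^{-1-\delta})$ to the leak at time $t$, for some $\delta>0$.

The only other terms occur at the last step of a phase. They end at states $j\in W_a\setminus D$, for which $c_j>m+\gamma/\alpha$. Each is at most $e^{-\beta_t(c_j-m)}=O(k^{-1-\delta'})$, for some $\delta'>0$. So $(U_t)$ is a trap of level $m$, and Theorem 3.11(b) applies. ∎

For example, take three states in a line with costs $1,2,0$, and use the two undirected edges in alternate phases. The union graph has $d^*=1$, whereas $\gamma^*=\alpha$. For $1\le\gamma<\alpha$, every constant nonempty set of non-optimal states has leak at least of order $1/t$ throughout every other phase. Its total leak is therefore infinite, yet the algorithm fails. Moving sets are needed in (1.1).

## 4.2 Failure without Balance

The following construction adapts the "tribes" idea from the coin problem for branching programs; see Brody and Verbin [17].

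Let $S=\{o,x,y,z\}$, with $c_o=0$ and the other costs equal to $1$. Take $T_t=1/(t+1)$ and $\rho\in\{\frac12,\frac13\}$. We use four proposal matrices. In each, a state with no stated rule proposes itself.

- **Mix:** each of $x,y,z$ proposes a uniform element of $\{x,y,z\}$.
- **Split:** $x$ and $y$ propose $z$, while $z$ proposes $x$ with probability $\rho$ and $y$ otherwise.
- **Swap:** $x$ and $z$ propose each other.
- **Exit:** $z$ and $o$ propose each other.

All four have undirected graphs and nonzero entries at least $\frac13$. Round $k\ge2$ consists of Mix, then $\lceil\log_2k\rceil$ repetitions of the pair (Split, Swap), and then Exit.

One such pair sends both $x$ and $y$ to $x$. It returns $z$ to $z$ with probability $\rho$. So a chain that begins round $k$ outside $o$ reaches $o$ in that round with probability $\frac13\rho^{\lceil\log_2k\rceil}$. By the Borel–Cantelli lemma, the chain leaves $o$ only finitely often.

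For $\rho=\frac12$ these probabilities have infinite sum, and the chain succeeds. For $\rho=\frac13$ they have finite sum, and with positive probability the chain never reaches $o$, whatever the schedule.

The two sequences of transition matrices agree entrywise within a factor $\frac32$, so they have the same traps. Hence Theorem 3.11(b) is false without (GB), and no criterion that ignores bounded factors can decide success for all proposals. The case $\rho=\frac13$ also shows that Theorem 3.13(b) is false if the diagonal bound is removed from (LB).

# Chapter 5. Conclusions and Future Studies

## 5.1 Summary of Results

Under Gibbs balance and monotone cooling, the traps determine the limiting costs, success and weak ergodicity of finite-state annealing. This needs no fixed graph, no lower bound on the probabilities of moves, and no uniqueness of the optimum. When the optimum is unique, the same criterion decides strong ergodicity.

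For lazy balanced proposals, the existence of a successful schedule reduces to a connectivity test. For the cycling searches of Section 4.1, the critical constant is explicit.

## 5.2 Limitations and Further Study

Condition (GB) is sufficient for the criterion to be exact, but we do not claim that it is necessary. Our proof also uses the monotonicity of the temperature. With several optima we characterize success and weak ergodicity, but not convergence of the law within $S^*$.

The constant obtained in Theorem 3.11(e) is doubly exponential in $n$. The bound therefore describes the dependence on the proposals and the schedule, and does not give a practical running time. It would be useful to find the best dependence on $n$.
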